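# A short proof that monomials over highly-correlated variables are attribute-efficiently learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Andoni, Dudeja, Hsu and Vodrahalli (2019) proved that the entrywise logarithm of a Gaussian design satisfies a restricted eigenvalue condition whenever the correlations between features are bounded away from $\pm1$. As a consequence, the Lasso learns sparse monomials from few examples. We give a short proof of their theorem, with the same eigenvalue bound and a smaller sample size. The proof completes a square against one bounded test function, an average of cosines. It uses only the Gaussian characteristic function, one integration by parts, and Bernstein's inequality.

**Keywords:** attribute-efficient learning, monomial, restricted eigenvalue condition, Lasso, log-transform, test function

## 1. Introduction

Suppose a learner receives independent examples of the form

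$$x\sim\mathcal N(0,\Phi),\qquad y=\prod_{j\in S}x_j^{\beta_j},$$

where $x\in\mathbb R^p$ and $S$ is an unknown set of $k\ll p$ coordinates. The learner must find the exponents in polynomial time from $\mathrm{poly}(k,\log p)$ examples. Since $\log|y|$ is a sparse linear function of $\log|x|$, it is natural to try sparse regression. The difficulty is that $\Phi$ may be singular, so it is unclear whether the transformed design is well conditioned.

The main theorem of Andoni et al. (2019, Theorem 4) resolves this difficulty. If all correlations are below $1-\epsilon$ in absolute value, then $\tilde O(k^2/\epsilon)$ examples give a restricted eigenvalue of order at least $\sqrt{\epsilon/\log(2k)}$. Their proof, the only one we know of, studies the second-moment matrix of $\log|x|$ in three stages:

1. It computes the Hermite expansion of $\log|\cdot|$ and estimates the coefficients by Stirling's formula.
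2. It writes the matrix as a series of Hadamard powers of $\Phi$. The initial terms are handled by the Schur product theorem, and the tail by a restricted form of Gershgorin's theorem.
3. It passes to the sample through the concentration results of Kuchibhotla and Chakrabortty (2018). These accommodate variables such as $\log^2|x_j|$, which have no exponential moment.

**Our contributions.** We prove the theorem without any of these ingredients, and without computing or estimating the entries of the second-moment matrix. For any function $g$, applied entrywise, and any vector $v$,

$$\langle v,\log|x|\rangle^2\ \ge\ \langle v,\,2\log|x|-g(x)\rangle\,\langle v,g(x)\rangle .$$

We take $g$ to be a centered average of high-frequency cosines, which serves two purposes.

First, the quadratic form on the right has a nearly diagonal expectation. A rapidly oscillating function of one feature averages out when we condition on any other feature. It still correlates with the logarithm of its own feature, because of the singularity at zero.

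Second, $g$ is bounded, so each coefficient of the form contains only one logarithm. The ordinary Bernstein inequality therefore applies.

The proof keeps the constant in the original eigenvalue bound and removes three logarithmic factors from the sample size. A few more lines improve the dependence on $\epsilon$ from $1/\epsilon$ to $1/\sqrt\epsilon$, up to logarithms.

## 2. Preliminaries

We fix the model and recall the standard tools that we need.

### 2.1. Problem statement

Let $p\ge2$, $1\le k\le p$ and $0<\epsilon\le1$. The rows $x^{(1)},\dots,x^{(n)}$ of $X\in\mathbb R^{n\times p}$ are independent draws from $\mathcal N(0,\Phi)$, where

$$\Phi_{i,i}=1,\qquad |\Phi_{i,j}|\le1-\epsilon\quad(i\ne j).\tag{1}$$

Nothing is assumed about the rank of $\Phi$. The responses are $y_l=\prod_{j\in S}(x^{(l)}_j)^{\beta_j}$, where $\beta$ is a vector of non-negative integers whose support $S$ has size $k$.

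### 2.2. Concepts and results from compressed sensing and probability

**Definition 1 (Bickel et al., 2009)** *For $S\subseteq[p]$ and $Z\in\mathbb R^{n\times p}$, the restricted eigenvalue is*

$$\tilde\lambda(S,Z):=\min_{v\in\mathcal C(S)}\frac1n\|Zv\|_2^2,\qquad \mathcal C(S):=\{v:\|v\|_2=1,\ \|v_{S^c}\|_1\le3\|v_S\|_1\}.$$

We quote one result, Bernstein's inequality (see Boucheron et al., 2013, Theorem 2.10 and Corollary 2.11).

**Theorem 2** *Let $\bar Y$ be the average of $n$ independent copies of $Y$. Suppose $\nu,\kappa>0$ satisfy $\mathbb E|Y|^m\le\frac12m!\,\nu\kappa^{m-2}$ for all integers $m\ge2$. Then, for every $\eta>0$,*

$$\mathbb P\big[|\bar Y-\mathbb EY|\ge\eta\big]\le2\exp\left(-\frac{n\eta^2}{2(\nu+\kappa\eta)}\right).$$

### 2.3. Additional notations

Scalar functions act entrywise on vectors and matrices, and logarithms are natural. We put $L:=\log(16k)+2$. The letter $w$ denotes a standard Gaussian variable and $\varphi$ its density. Recall that

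$$\mathbb E\cos(\theta+tw)=e^{-t^2/2}\cos\theta\qquad(\theta,t\in\mathbb R).\tag{2}$$

## 3. Learning sparse monomials

### 3.1. Algorithm

The algorithm of Andoni et al. (2019) forms $\hat X:=\log|X|$ and $\hat y:=\log|y|$. Almost surely these are finite and $\hat y=\hat X\beta$. Given $\vartheta>0$, it returns a Lasso estimate (Tibshirani, 1996):

$$\hat\beta\in\arg\min_{u\in\mathbb R^p}\ \frac1{2n}\|\hat Xu-\hat y\|_2^2+\vartheta\|u\|_1 .$$

### 3.2. Performance guarantees

The following is Theorem 4 of Andoni et al. (2019), restated there as Theorem 38, under a weaker requirement on $n$.

**Theorem 3** *There is a universal constant $C$ with the following property. Suppose that $\Phi$ satisfies Eq. (1), that $\delta\in(0,1)$, and that*

$$n\ge C\,\frac{k^2\log(2k)}{\epsilon}\,\log\frac{2p}{\delta}.\tag{3}$$

*Then, with probability at least $1-\delta$, every $S\subseteq[p]$ of size $k$ satisfies*

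$$\tilde\lambda(S,\hat X)\ge\frac15\sqrt{\frac{\epsilon}{\log(16k)+2}}.$$

The recovery guarantee, their Corollary 5, follows by the usual argument, which we include in Appendix A.

**Corollary 4** *On the event of Theorem 3, $\|\hat\beta-\beta\|_2\le10\,\vartheta\sqrt{kL/\epsilon}$. In particular, rounding $\hat\beta$ gives $\beta$ whenever $\vartheta<\frac1{20}\sqrt{\epsilon/(kL)}$.*

**Remark 5** The sample size in the original Theorem 4 is the right side of Eq. (3) multiplied by

$$\log\frac{2p}\delta\cdot\log^2\left(\frac{k\log k}{\epsilon}\log\frac{2p}{\delta}\right).$$

This factor exceeds $1/2$ for all $k\ge2$, so Theorem 3 implies the original statement. Theorem 3 also covers $k=1$, where the factor is undefined.

The next refinement is proved in Appendix B and is not needed for Theorem 3.

**Proposition 6** *Theorem 3 remains true if Eq. (3) is replaced by $n\ge Ck^2\,T\log^2(T)\log(2p/\delta)$, where $T=2\sqrt{L/\epsilon}$. Thus $\tilde O(k^2/\sqrt\epsilon)$ examples suffice.*

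## 4. Restricted eigenvalues from a bounded test function

This section contains the whole proof of Theorem 3. Define

$$T:=2\sqrt{L/\epsilon},\qquad \eta:=\frac1{320\,kT},\qquad h_t(u):=e^{-t^2/2}-\cos(tu),\qquad g(u):=\frac1{2T}\int_T^{3T}h_t(u)\,dt .$$

Note that $T>4$ and $|g|\le2$. We work with the $p\times p$ matrices

$$Q(x):=\big(2\log|x|-g(x)\big)\,g(x)^\top,\qquad M:=\mathbb E\,Q(x),\qquad \hat M:=\frac1n\sum_{l=1}^nQ(x^{(l)}),$$

where $x\sim\mathcal N(0,\Phi)$. Since $\langle v,\log|x|\rangle^2-v^\top Q(x)v=\langle v,\log|x|-g(x)\rangle^2\ge0$, we have

$$\frac1n\|\hat Xv\|_2^2\ \ge\ v^\top\hat Mv\qquad\text{for all }v\in\mathbb R^p.\tag{4}$$

We bound the right side in three steps:

1. Lemma 7 evaluates two Gaussian integrals.
2. Lemma 8 deduces that $M$ is nearly diagonal.
3. Lemma 9 shows that $\hat M$ is entrywise close to $M$.

### 4.1. Properties of the centered cosines

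**Lemma 7** *Let $a,b$ be jointly Gaussian, each $\mathcal N(0,1)$, and let $r=|\mathbb E[ab]|$. Put $I(s):=\int_0^se^{-u^2/2}\,du$. For $s,t\ge0$,*

$$\mathbb E[h_s(a)h_t(b)]=e^{-(s^2+t^2)/2}\big(\cosh(rst)-1\big),\tag{5}$$

$$\mathbb E[\log|a|\;h_t(b)]=\int_0^{rt}e^{(u^2-t^2)/2}I(u)\,du.\tag{6}$$

**Proof** Since $h_t$ is even, we may assume that $b=ra+\sqrt{1-r^2}\,w$ with $w$ independent of $a$.

The left side of Eq. (5) is the covariance of $\cos(sa)$ and $\cos(tb)$. Its value follows from Eq. (2) and the identity $2\cos(sa)\cos(tb)=\cos(sa+tb)+\cos(sa-tb)$.

Eq. (2) also gives $\mathbb E[\cos(tb)\mid a]=e^{-(1-r^2)t^2/2}\cos(rta)$. Hence the left side of Eq. (6) equals $e^{-t^2/2}F(rt)$, where

$$F(s):=\mathbb E\big[\log|a|\,\big(1-e^{s^2/2}\cos(sa)\big)\big],\qquad F(0)=0 .$$

We may differentiate under the expectation, since $(1+|a|)\log|a|$ is integrable. Using $\varphi'(u)=-u\varphi(u)$ and then integrating by parts,

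$$e^{-s^2/2}F'(s)=-\int_{\mathbb R}\log|u|\,\frac{d}{du}\big(\varphi(u)\sin(su)\big)\,du=\mathbb E\,\frac{\sin(sa)}a=\int_0^s\mathbb E\cos(ua)\,du=I(s).$$

There are no boundary terms, because $\log|u|\,\varphi(u)\sin(su)$ tends to zero at $0$ and at $\pm\infty$. Integrating $F'$ from $0$ to $rt$ gives Eq. (6). ■

### 4.2. Analysis of the population matrix

**Lemma 8** *For all $i\neq j$, we have $M_{i,i}\ge1/(2T)$ and $|M_{i,j}|\le\eta$.*

**Proof** Fix any $i,j$, possibly equal, and let $r=|\Phi_{i,j}|$. Then $M_{i,j}=2A-B$, where

$$A:=\mathbb E[\log|x_i|\,g(x_j)],\qquad B:=\mathbb E[g(x_i)g(x_j)].$$

By Fubini's theorem, $A$ is the average of Eq. (6) over $t\in[T,3T]$, and $B$ is the average of Eq. (5) over $s,t\in[T,3T]$. In particular, $A,B\ge0$.

Since $\cosh(rst)-1\le\frac12e^{rst}$, Eq. (5) is at most $\frac12e^{-(s-t)^2/2}e^{-(1-r)st}$. Using $st\ge T^2$ and $\int_{\mathbb R}e^{-(s-t)^2/2}\,ds=\sqrt{2\pi}$, we get

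$$B\le\frac{\sqrt{2\pi}}{4T}\,e^{-(1-r)T^2}\le\frac{0.7}T\,e^{-(1-r)T^2}.\tag{7}$$

*Off-diagonal entries.* Here $1-r\ge\epsilon$. In Eq. (6) we have $I(u)\le\sqrt{\pi/2}$ and $u^2\le ut$, so the integral is at most

$$\sqrt{\pi/2}\int_{-\infty}^{rt}e^{t(u-t)/2}\,du=\frac{\sqrt{2\pi}}t\,e^{-(1-r)t^2/2}\le\frac3T\,e^{-\epsilon T^2/2}\qquad(t\ge T).$$

Together with Eq. (7) and $\epsilon T^2/2=2L$, this gives

$$|M_{i,j}|\le\max(2A,B)\le\frac6T\,e^{-2L}=\frac{6}{e^4(16k)^2\,T}\le\eta .$$

*Diagonal entries.* Here $r=1$. We have $I(2)=\sqrt{\pi/2}\;\mathbb P[|w|\le2]>1.25\cdot0.95$. So for $t\ge4$ the integral in Eq. (6) is at least

$$I(2)\int_2^t\frac ut\,e^{(u^2-t^2)/2}\,du=\frac{I(2)\,(1-e^{2-t^2/2})}t\ge\frac{1.1}t .$$

Averaging over $[T,3T]$ gives $2A\ge1.1\log(3)/T\ge1.2/T$. By Eq. (7), $M_{i,i}\ge(1.2-0.7)/T=1/(2T)$. ■

### 4.3. Analysis of the empirical matrix

**Lemma 9** *If Eq. (3) holds with $C$ large enough, then $\max_{i,j}|\hat M_{i,j}-M_{i,j}|\le\eta$ with probability at least $1-\delta$.*

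**Proof** Let $Y=Q(x)_{i,j}$ and $W=1+\big|\log|x_i|\big|$. Since $|g|\le2$, we have $|Y|\le4W$. Moreover,

$$\mathbb E\,e^{W/2}\le K:=\sqrt e\;\mathbb E\big[|w|^{1/2}+|w|^{-1/2}\big]<\infty .$$

Hence $\mathbb E|Y|^m\le K\,m!\,8^m$, and Theorem 2 applies with $\kappa=8$ and $\nu=128K$. As $\eta\le1$, a union bound shows that the failure probability is at most $2p^2e^{-cn\eta^2}$ for a universal $c>0$. Since $\eta^{-2}=640^2k^2L/\epsilon$ and $L\le7\log(2k)$, Eq. (3) makes this at most $\delta$. ■

**Proof of Theorem 3** Let $D$ be the diagonal part of $M$. By Lemmas 8 and 9, with probability at least $1-\delta$, every entry of $\hat M-D$ is at most $2\eta$ in absolute value. If $|S|=k$ and $v\in\mathcal C(S)$, then $\|v\|_1\le4\|v_S\|_1\le4\sqrt k$. Eq. (4) now gives

$$\frac1n\|\hat Xv\|_2^2\ \ge\ v^\top Dv-2\eta\|v\|_1^2\ \ge\ \frac1{2T}-32k\eta\ =\ \frac2{5T}\ =\ \frac15\sqrt{\frac\epsilon L}.\qquad■$$

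## 5. Related work

We group earlier work by technique and indicate which ideas are borrowed.

### 5.1. Hermite expansions and Hadamard powers

The problem, the algorithm and the eigenvalue bound are due to Andoni et al. (2019). So is the insight that the highly oscillatory part of the logarithm decorrelates the features. They measure oscillation by Hermite degree, whereas we measure it by frequency. The two are related, since $e^{t^2/2}\cos(tu)$ is a generating function for the even Hermite polynomials. Lemma 7 can thus be viewed as a generating-function counterpart of their Lemma 9. We do not reprove their exact series for the second-moment matrix or the finer population bounds in their Theorem 10, as our argument needs neither.

Series expansions also underlie eigenvalue bounds for neural-network Gram matrices at separated points (Panigrahi et al., 2020; Becchetti et al., 2026). Guo and Zhang (2019) use them to show that coordinatewise transformations of a Gaussian vector cannot decrease the least eigenvalue of its correlation matrix. That bound is vacuous when $\Phi$ is singular.

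### 5.2. Test functions and minorants

Bounding an $L_2$ norm from below by pairing with an auxiliary function is classical; a well-known instance is due to Roth (1954). Fourier localization followed by diagonal dominance goes back to Ingham (1936). Narcowich and Ward (1991) and Ball (1992) applied it to interpolation matrices at separated points.

Koltchinskii and Mendelson (2015) and Oliveira (2016) control the lower tail of an empirical quadratic form through a minorant with lighter tails. The minorant in Eq. (4) plays this role and also supplies the population bound. The final passage from entrywise estimates to the cone $\mathcal C(S)$ is standard (van de Geer and Bühlmann, 2009), and it appears in Lemma 34 of Andoni et al. (2019).

## 6. Summary and open problems

We proved the restricted eigenvalue theorem for log-transformed Gaussian designs by comparing the design with a bounded test function. Two features make the argument short:

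1. Completing a square discards the ill-conditioned part of the design sample by sample, so that part is never analyzed.
2. What remains has a nearly diagonal mean and entries with exponential moments.

The factor $k^2$ in the sample size comes from controlling $\hat M$ entry by entry. We do not know whether an equally elementary argument gives a nearly linear dependence on $k$. Our argument also does not address additive noise in the responses, a question raised by Andoni et al. (2019).

## Appendix A. Proof of Corollary 4

This is the noiseless case of the argument of Bickel et al. (2009). Let $\Delta=\hat\beta-\beta$, and assume $\Delta\ne0$. Comparing the Lasso objective at $\hat\beta$ and at $\beta$ gives

$$0\le\frac1{2n}\|\hat X\Delta\|_2^2\le\vartheta\big(\|\beta\|_1-\|\hat\beta\|_1\big)\le\vartheta\big(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big)\le\vartheta\sqrt k\,\|\Delta\|_2 .$$

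In particular $\|\Delta_{S^c}\|_1\le\|\Delta_S\|_1$, so $\Delta/\|\Delta\|_2\in\mathcal C(S)$. Theorem 3 then yields $\frac1{10}\sqrt{\epsilon/L}\,\|\Delta\|_2^2\le\vartheta\sqrt k\,\|\Delta\|_2$, which is the claimed bound. When this bound is below $1/2$, rounding recovers the integer vector $\beta$. ■

## Appendix B. Proof of Proposition 6

The sample size enters only through Lemma 9, so it suffices to sharpen the moment bound there. Keep $Y$, $W$ and $K$ from that proof, and let $G=|g(x_j)|/2\in[0,1]$. Then $|Y|\le4WG$, and Eq. (7) with $r=1$ gives $\mathbb EG^2\le1/T$.

Put $R=4\log T>4$ and let $m\ge2$. If $W\le R$, then $(WG)^m\le R^mG^2$. If $W>R$, then $e^{W/4}>T$, and so

$$(WG)^m\le W^m\le m!\,4^me^{W/4}\le m!\,4^me^{W/2}/T .$$

Adding the two bounds and taking expectations gives $\mathbb E|Y|^m\le(1+K)\,m!\,(4R)^m/T$. Theorem 2 therefore applies with $\kappa=4R$ and $\nu=2(1+K)\kappa^2/T$. By a union bound, the conclusion of Lemma 9 holds once

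$$n\ge\frac{2(\nu+\kappa\eta)}{\eta^2}\,\log\frac{2p^2}\delta .$$

Since $\eta=1/(320kT)$, the right side is at most a universal constant times $k^2\,T\log^2(T)\log(2p/\delta)$. ■
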